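# Facet-Defining $\mathcal V$-Polyhedral Cuts from Arbitrary Disjunctions

Claude

*Autonomous unpublished manuscript*

## Abstract

We show how to generate $\mathcal V$-polyhedral disjunctive cuts (VPCs) that always define facets of the disjunctive hull. Balas and Kazachkov proved that a VPC built from optimal basis cones is facet-defining if the bases are nondegenerate and the cut has no "stray rays". We prove that such a cut need not exist, and that deciding whether it does is NP-complete for a branch-and-bound tree with three leaves. We then remove both hypotheses by letting the cut select the bases. For any disjunction with $q$ terms, every simple VPC can be converted into a violated facet, with no worse objective value, using at most $q$ point-ray linear programs and $\binom q2$ linear programs over single terms. These counts do not depend on the dimension. The point-ray programs have no more rows than the original one, and they gain columns only under degeneracy. Including the initial solve of each term, the method uses $\binom{q+1}2$ single-term programs. In high dimension, this number is exactly optimal among deterministic algorithms that access the terms through such programs. For complete branch-and-bound trees, it is optimal up to a factor $1+o(1)$.

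## 1 Introduction

This paper gives a method for computing facets of a disjunctive hull from small point-ray linear programs, and it determines how often such a method must consult the terms of the disjunction.

All cuts valid for a disjunction can be obtained from the *cut-generating linear program* (CGLP) of Balas [2], which has a multiplier for each constraint of each term. Balas and Kazachkov [3] avoid these multipliers. They relax each of the $q$ terms to its optimal basis cone and obtain a *point-ray linear program* (PRLP) with $n$ variables and $(n+1)q$ rows. Its vertices are the *simple $\mathcal V$-polyhedral cuts* (VPCs). Their facet theorem [3, Theorem 7] states that a simple VPC defines a facet of the disjunctive hull under two hypotheses. Every optimal basis must be nondegenerate, and the cut must be *standard*, meaning that it is determined by the points and rays of the terms it touches. The second hypothesis holds when the cut touches every term, which yields their result for splits [3, Theorem 8]. For larger disjunctions, the theorem does not say whether a standard cut exists or how to find one.

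We first show that this difficulty is inherent in fixing the bases in advance. For bounded nondegenerate instances, the standard cuts are the only facet-defining simple VPCs. With three leaves of a branch-and-bound tree, there may be none, and deciding whether there is one is NP-complete.

Our main result, Theorem 6, needs neither hypothesis. We give a term rows in the PRLP only once the cut touches it, and we build those rows at the point of contact, which we call an *anchor*. Each term is anchored at most once, and its rows never change afterwards. From any simple VPC, we reach a violated facet after at most $\min\{q,n\}$ PRLPs and $\binom q2$ linear programs over single terms. Each tight constraint outside the cobasis of an anchor costs one PRLP column and does not affect these counts. Theorem 9 proves that the number of single-term programs cannot be reduced, even by one, in an oracle model with $n\ge 2q(q+1)$.

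Facets of a disjunctive hull were already computable in polynomial time. Conforti and Wolsey [7] obtain one almost surely from a single linear program, which for a disjunction has the size of the CGLP. Cadoux [4] also works with the CGLP, decomposing a deepest cut into facets. Fukuda, Liebling, and Lütolf [8] enumerate the facets for a union of polytopes in general position. In the original space, Perregaard and Balas [14] and Louveaux, Poirrier, and Salvagnin [12] use row generation.

The closest method to ours is the *tilting* procedure of Applegate et al. [1] and Chvátal, Cook, and Espinoza [6]; see also Chen, Günlük, and Lodi [5]. We borrow its basic step, which rotates a valid inequality until a new point blocks it. Tilting guarantees only one additional dimension per rotation, so it can use on the order of $nq$ single-term programs. Our contribution is to need only one rotation per term.

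Later work on VPCs addresses related questions. Kazachkov and Balas [10] recover CGLP multipliers from simple VPCs and identify degeneracy as an obstacle. Kelley, Kazachkov, and Ralphs [11] give conditions under which parametric cuts support the disjunctive hull. We know of no earlier dimension-free bound of the kind proved here, nor of a matching lower bound.

**Paper organization.** Section 2 defines the anchored PRLP, characterizes the cuts that define facets, and proves the hardness result. Section 3 gives the algorithm. Section 4 proves the lower bound.

**Notation.** Let $P=\{x\in\mathbb R^n: Ax\ge b\}$ be pointed, and let $\bar x$ minimize $c^{\mathsf T}x$ over $P$. Data are rational, except in Section 4. A disjunction has nonempty terms
$$P^t=\{x\in P: D^tx\ge D^t_0\},\qquad t\in\mathcal T,\quad |\mathcal T|=q.$$
We assume that the disjunctive hull $P_D=\operatorname{cl}\operatorname{conv}(\bigcup_t P^t)$ is full dimensional and does not contain $\bar x$. For each term, $p^t$ is a vertex minimizing $c^{\mathsf T}x$, and $C^t$ is the cone defined by the $n$ constraints of an optimal cobasis at $p^t$. A vertex is *nondegenerate* if exactly $n$ constraints are tight there. We write $[n]=\{1,\dots,n\}$, and $\mathbf 1$ is the all-ones vector.

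To treat points and rays together, we use the pointed cones
$$K^t=\{(x,x_0): Ax\ge bx_0,\ D^tx\ge D^t_0x_0,\ x_0\ge0\}=\{z\in\mathbb R^{n+1}: M^tz\ge0\}.$$
A *generator* of term $t$ is a nonzero vector on an extreme ray of $K^t$. Up to scaling, it is $(p,1)$ for a vertex $p$ of $P^t$, or $(r,0)$ for an extreme ray $r$.

We identify the inequality $\alpha^{\mathsf T}x\ge\beta$ with $\gamma=(\alpha,-\beta)$. The inequalities valid for $P^t$ form the cone $V^t=\{\gamma:\gamma^{\mathsf T}z\ge0\text{ for all }z\in K^t\}$, which by Farkas's lemma is generated by the rows of $M^t$. The cone $V=\bigcap_tV^t$ is pointed. Its extreme rays are the facets of $P_D$ and possibly the trivial inequality $0\ge-1$.

With $\bar z=(\bar x,1)$ and $S\subseteq\mathcal T$, define
$$Q_S=\Big\{\gamma\in\bigcap_{t\in S}V^t:\gamma^{\mathsf T}\bar z=-1\Big\},\qquad Q=Q_{\mathcal T}.$$
The equation is the normalization of [3], namely $\beta=1$ when $\bar x$ is the origin, and it leaves $n$ variables. The vertices of $Q$ are the facets of $P_D$ that cut off $\bar x$. Finally, PRLP$^0$ denotes the program of [3]. Its feasible solutions are the normalized inequalities satisfied by the apex and the $n$ rays of every $C^t$.

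## 2 Anchored point-ray linear program

The ray constraints of $C^t$ can exclude cuts that are valid for $P^t$. This happens when the cut is slack at $p^t$, and also when $p^t$ is degenerate. We now set up a PRLP that has neither defect.

### 2.1 Anchors: an exact local description of each term

A cut $\gamma\in V^t$ *touches* term $t$ if $\gamma^{\mathsf T}z=0$ for some generator $z$ of that term. To *anchor* a set $S\subseteq\mathcal T$ is to select one generator $z^t$ for each $t\in S$.

The rows of $M^t$ that are tight at $z^t$ have rank $n$. Choose independent ones $m^{t1},\dots,m^{tn}$, and call the remaining tight rows $m^{ti}$, $i\in E^t$, the *excess rows*. For $j\in[n]$, let $r^{tj}$ have inner product $1$ with $m^{tj}$ and $0$ with the other chosen rows. When the anchor is a vertex, the $r^{tj}$ can be taken to be the rays of its basis cone. The *anchored PRLP* has the constraints
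$$
\begin{aligned}
\gamma^{\mathsf T}\bar z&=-1,\\
\gamma^{\mathsf T}z^t&=0 &&\text{for all }t\in S,\\
\Big(\gamma-\sum_{i\in E^t}v_{ti}\,m^{ti}\Big)^{\mathsf T}r^{tj}&\ge0 &&\text{for all }t\in S,\ j\in[n],\\
v&\ge0.
\end{aligned}
$$
After eliminating the normalization, it has $(n+1)|S|$ rows and $n+\sum_{t\in S}|E^t|$ variables. There are no variables $v$ when the anchors are nondegenerate. Let $\hat Q_S$ be the projection of its feasible region onto $\gamma$.

**Proposition 1.** *We have $\hat Q_S=\{\gamma\in Q_S:\gamma^{\mathsf T}z^t=0\text{ for all }t\in S\}$. In particular, $\hat Q_S$ is a face of $Q_S$.*

*Proof.* A vector $\gamma$ belongs to $V^t$ and is orthogonal to $z^t$ if and only if it is a nonnegative combination of the rows tight at $z^t$. The rows $m^{t1},\dots,m^{tn}$ form a basis of $(z^t)^\perp$, and the coordinates of a vector $g$ in this basis are $g^{\mathsf T}r^{tj}$. The constraints for term $t$ therefore express exactly that such a combination exists. Each inequality $\gamma^{\mathsf T}z^t\ge0$ is valid for $Q_S$, so the set is a face. ∎

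Reading $g^{\mathsf T}r^{tj}$ as a multiplier follows Kazachkov and Balas [10, Lemma 3]. Proposition 1 gives an exact facet criterion, with no assumption on degeneracy.

**Theorem 2.** *Let $\gamma\in Q$, and let $S$ be anchored at generators on which $\gamma$ is tight. If $\gamma$ is a vertex of $\hat Q_S$, then it defines a facet of $P_D$. The converse holds if $S$ contains every term that $\gamma$ touches.*

*Proof.* A vertex of the face $\hat Q_S$ is a vertex of $Q_S$. If it lies in $Q\subseteq Q_S$, then it is also a vertex of $Q$.

For the converse, $\gamma$ is positive on all generators of each term $t\notin S$, so it lies in the interior of $V^t$. Thus $Q$ and $Q_S$ coincide near $\gamma$. If $\gamma$ is a vertex of $Q$, then it is a vertex of $Q_S$, and hence of the face $\hat Q_S$ that contains it. ∎

### 2.2 Facets from fixed bases

In [3], a simple VPC is standard if it is determined by $n$ independent tight rows of PRLP$^0$, each coming from a cone $C^t$ whose apex lies on the cut. Rays that come only from other cones are *stray*. The next corollary adds the converse to [3, Theorem 7].

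**Corollary 3.** *Suppose that $P$ is bounded and every $p^t$ is nondegenerate. A simple VPC defines a facet of $P_D$ if and only if it is standard.*

*Proof.* The slack of a cut valid for $C^t$ is minimized at $p^t$. Since $P$ is bounded, the cut touches term $t$ exactly when it is tight at $p^t$. Anchor those terms at $p^t$. The anchored PRLP consists of their rows in PRLP$^0$, with the point rows as equations. The cut is a vertex of this system exactly when it is standard, so Theorem 2 applies. ∎

With two terms, it is easy to look for a standard cut. One that touches a single term is among the cobasis inequalities of that term, and those that touch both are the vertices of one anchored PRLP. A third term makes the problem hard.

**Theorem 4.** *It is NP-complete to decide whether some simple VPC defines a facet of $P_D$, for instances in which $P$ is bounded, the terms are the three leaves of a branch-and-bound tree, and each leaf has a unique, nondegenerate optimal solution.*

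*Proof.* By Corollary 3, a basis without stray rays is a certificate. For hardness, take a 3-SAT formula with $N$ variables and $L$ clauses, each on three distinct variables, and let $k=N+L$.

Set $g_j=e_j\in\mathbb R^k$ for $j\le N$. For clause $i$, let $g_{N+i}$ be the sum of $\frac12e_{N+i}$, of $e_j$ for each variable $j$ that appears positively, and of $-e_j$ for each one that appears negated. The vectors $g_1,\dots,g_k$ are linearly independent. Define three simplices, each with the origin in its interior:
$$
\Delta_1=\{\xi:\xi\ge-\mathbf 1,\ \mathbf 1^{\mathsf T}\xi\le k+1\},\qquad \Delta_2=-\Delta_1,
$$
$$
\Delta_3=\Big\{\xi: g_j^{\mathsf T}\xi\ge-2\text{ for all }j\in[k],\ \sum_jg_j^{\mathsf T}\xi\le4k\Big\}.
$$
Then $\Delta_1\cap\Delta_2=[-1,1]^k$. Read the first $N$ entries of $\xi\in\{-1,1\}^k$ as a truth assignment. The value $g_{N+i}^{\mathsf T}\xi$ is at least $-3/2$ if clause $i$ is satisfied and at most $-5/2$ otherwise, while the other constraints of $\Delta_3$ always hold. Hence the formula is satisfiable if and only if $\Delta_3$ contains a vertex of the cube.

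The instance has continuous variables $\zeta\le4$ and $u\in[-1,1]^k$ and integer variables $y\in[-1,2]^2$, so $n=k+3$. We minimize $\zeta$ subject to
$$\zeta\ge v^{\mathsf T}u+\ell_t(y)\qquad\text{for all }t\in[3]\text{ and all vertices }v\text{ of }\Delta_t,\tag{1}$$
where
$$\ell_1=-4y_1+2y_2+2,\qquad \ell_2=4y_1-y_2-4,\qquad \ell_3=4y_1+4y_2-5.$$
This instance can be built in polynomial time. Since $0$ is interior to each $\Delta_t$, optimal solutions at all nodes have $u=0$.

From $\ell_1+\ell_2=y_2-2$, the root optimum $\bar x$ has $y=(3/8,-1)$ and $\zeta=-3/2$. We branch on $y_1$. From $4\ell_2+\ell_3=20y_1-21$, the optimum at the node $y_1\ge1$ has $y=(1,1/5)$, and there we branch on $y_2$. The leaves restrict $y$ to the quadrants
$$Y^1=\{y_1\le0,\ y_2\ge-1\},\quad Y^2=\{y_1\ge1,\ y_2\le0\},\quad Y^3=\{y_1\ge1,\ y_2\ge1\}.$$
The apex of $Y^t$ uniquely minimizes $\ell_t$ on $Y^t$. At the three apexes, $(\ell_1,\ell_2,\ell_3)$ equals $(0,-3,-9)$, $(-2,0,-1)$, and $(0,-1,3)$. Thus $p^t$ is unique, and exactly $n$ constraints are tight there: the $k+1$ constraints (1) with index $t$ and the two that define $Y^t$.

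An inequality $\xi_0\zeta\ge\xi^{\mathsf T}u+\eta^{\mathsf T}y+\theta$ is valid for $C^t$ if and only if $\xi_0\ge0$, $\xi\in\xi_0\Delta_t$, and $\xi_0\ell_t(y)\ge\eta^{\mathsf T}y+\theta$ on $Y^t$. If this holds for all three terms with $\xi_0=0$, then $\xi=0$ and $\eta=0$, and the inequality cuts nothing. We may therefore scale to $\xi_0=1$. Validity for $C^1$ and $C^2$ becomes
$$\xi\in[-1,1]^k,\quad |\eta_1|\le4,\quad -1\le\eta_2\le2,\quad \theta\le\eta_2,\quad \theta\le-\eta_1.\tag{2}$$
Under (2), the slack at $p^3$ is $3-\eta_1-\eta_2-\theta\ge1$, and validity for $C^3$ adds only the condition $\xi\in\Delta_3$.

Suppose a simple VPC has $|\xi_j|<1$ for some $j$. A small change of $\xi_j$ in either direction preserves (2). It also preserves validity for $P^3$, which is compact and on which the slack is at least $1$. The cut is then not a facet. So a facet-defining simple VPC yields a satisfying assignment.

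Conversely, let $\xi\in\Delta_3\cap\{-1,1\}^k$, and consider
$$\zeta\ge\xi^{\mathsf T}u-2y_1+2y_2+2.$$
This inequality is valid for all three cones, tight at $p^1$ and $p^2$, and violated by $\bar x$. It is a vertex of the box obtained from (2) by imposing $\theta=\eta_2=-\eta_1$. After rescaling, it is therefore a standard simple VPC, and it defines a facet by Corollary 3. ∎

The same instance shows how far simple VPCs can be from facets. Replace $\Delta_3$ by a simplex around the origin that lies in the interior of the cube. Then $u=0$ on the face of every simple VPC, so all these faces have dimension at most $2$, for arbitrarily large $n$.

## 3 Choosing anchors

In view of Theorem 4, we select the anchors while computing the cut. We optimize over the anchored terms alone and move toward the solution. If another term blocks the move, we anchor it at the point of contact.

### 3.1 Probes and objectives

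To *probe* term $t$ from $\gamma\in V^t$ in direction $d$ is to solve
$$\lambda_t=\max\{\lambda:\gamma+\lambda d\in V^t\}=\min\{\gamma^{\mathsf T}z: z\in K^t,\ d^{\mathsf T}z=-1\},\tag{3}$$
with $\lambda_t=\infty$ if $d\in V^t$. The equality is linear programming duality. The second program has $n+1$ variables and the constraints of a single term. When $\lambda_t$ is finite, a basic optimal solution $z$ is a generator satisfying $(\gamma+\lambda_td)^{\mathsf T}z=0$ and $d^{\mathsf T}z<0$. We call it a *blocking generator*.

Let $w$ be any objective for which $\gamma^{\mathsf T}w$ is bounded below on $Q$; the choice $w=0$ is allowed. Because $\hat Q_S$ may be unbounded or contain lines, we need a tie-breaking rule. Choose $\rho^t$ in the relative interior of the cone $K^t+\mathbb R(p^t,1)$, which is described by the rows tight at $p^t$. If $p^t$ is nondegenerate, the sum of its rays will do. Set
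$$w^1=\sum_t(p^t,1),\qquad w^2=\sum_t\rho^t.$$
Let $\prec$ order the vectors $\gamma$ lexicographically by $(\gamma^{\mathsf T}w,\gamma^{\mathsf T}w^1,\gamma^{\mathsf T}w^2,\gamma_1,\dots,\gamma_{n+1})$.

Minimizing in this order over a nonempty polyhedron gives either a unique minimum, which is a vertex, or a recession direction $d\prec0$. By the usual perturbation of the objective, this is one linear program of polynomial size. The next proposition ensures that such a direction is always blocked.

**Proposition 5.** *If $d\prec0$ and $d^{\mathsf T}\bar z=0$, then $d\notin V$.*

*Proof.* Suppose $d\in V$. Then $d$ is a recession direction of $Q$, so $d^{\mathsf T}w\ge0$. Also $d^{\mathsf T}(p^t,1)\ge0$ for every $t$. Since $d\prec0$, all these quantities vanish. Hence $d$ is nonnegative on each cone $K^t+\mathbb R(p^t,1)$, and $d\prec0$ now forces $d^{\mathsf T}\rho^t=0$ for every $t$. A nonnegative linear function that vanishes at a relative interior point vanishes on the entire cone. Thus both $d$ and $-d$ belong to the pointed cone $V$, which gives $d=0$, a contradiction. ∎

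### 3.2 From simple VPCs to facets

**Algorithm 1** (Anchored $\mathcal V$-polyhedral cuts)

**Input:** A cut $\gamma^0\in Q$ that is tight on at least one $p^t$; an objective $w$ bounded below on $Q$.

1. Set $\gamma\leftarrow\gamma^0$. Let $S$ be the set of terms with $\gamma^{\mathsf T}(p^t,1)=0$, anchored at $z^t=(p^t,1)$.
2. Minimize over $\hat Q_S$ in the order $\prec$. If there is a minimum $\gamma'$, set $d\leftarrow\gamma'-\gamma$. Otherwise, let $d\prec0$ be a recession direction.
3. If $d=0$, return $\gamma$. Otherwise, probe every $t\notin S$ and set $\lambda\leftarrow\min_{t\notin S}\lambda_t$, where the minimum is $\infty$ if $S=\mathcal T$.
4. If $\gamma'$ exists and $\lambda\ge1$, return $\gamma'$.
5. Set $\gamma\leftarrow\gamma+\lambda d$. Add to $S$ one term with $\lambda_t=\lambda$, anchored at its blocking generator. Go to step 2.

Every simple VPC is an admissible input, since ray rows alone cannot determine a vertex of PRLP$^0$. Let $p^*$ be a point $p^t$ of least cost. The objective cut $c^{\mathsf T}x\ge c^{\mathsf T}p^*$ is also admissible, after scaling, whenever $c^{\mathsf T}p^*>c^{\mathsf T}\bar x$.

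**Theorem 6.** *Consider any disjunction, with or without degeneracy, and suppose $\gamma^0$ is slack on $s\le q-1$ of the points $p^t$. Algorithm 1 returns a facet $\gamma$ of $P_D$ that cuts off $\bar x$, satisfies $\gamma^{\mathsf T}w\le(\gamma^0)^{\mathsf T}w$, and is tight on every $p^t$ on which $\gamma^0$ is tight. It solves at most $\min\{s+1,n\}$ anchored PRLPs, and the number of probes is at most*
$$\min\left\{\binom{s+1}2,\ (n-1)s\right\}\le\binom q2 .$$
*The algorithm runs in polynomial time.*

*Proof.* We show that $\gamma\in Q\cap\hat Q_S$ at the start of every pass through step 2. This holds initially by Proposition 1. In either case of step 2, we then have $d\preceq0$, $d^{\mathsf T}\bar z=0$, and $d^{\mathsf T}z^t=0$ for all $t\in S$.

Suppose step 5 is reached. If $\gamma'$ exists, then $0\le\lambda<1$, so $\gamma+\lambda d\in\hat Q_S$ by convexity. Otherwise, $d$ is a recession direction of $\hat Q_S$, so $d\in V^t$ for all $t\in S$. By Proposition 5, some $t\notin S$ has $\lambda_t<\infty$, and again $\gamma+\lambda d\in\hat Q_S$. In both cases, the new cut is valid for the other terms by the choice of $\lambda$, and it is tight on the new anchor. This proves the invariant.

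The returned vector is a vertex of $\hat Q_S$ that is valid for all terms, so it is a facet by Theorem 2. The initial anchors stay tight. Since $d\preceq0$ in every pass, the objective never increases.

Each new anchor $z$ has $d^{\mathsf T}z<0$, whereas $d$ is orthogonal to all earlier anchors. In pass $j$, the anchors therefore have rank at least $j$, and $s-j+1$ terms are unanchored. The rank is at most $n$, because all anchors are orthogonal to $\gamma\ne0$. If it equals $n$, then $\hat Q_S=\{\gamma\}$, and the pass ends without probes. The stated counts follow.

It remains to bound encoding lengths. Each anchor is determined by $n$ rows of some $M^t$, so it can be scaled to have polynomial size. Hence every anchored PRLP has polynomial size, as does its output $g$, which is either $\gamma'$ or the recession direction. Step 5 replaces $\gamma$ by a positive multiple of
$$(\gamma^{\mathsf T}z)\,g-(g^{\mathsf T}z)\,\gamma,$$
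where $z$ is the new anchor. Every iterate is thus the normalized image of $\gamma^0$ under a product of at most $n$ matrices of polynomial size. ∎

With $s=0$ and nondegenerate points $p^t$, this is the situation of [3, Theorem 8] and the remark following it: one PRLP suffices, with no probes. For any two-term disjunction, degenerate or not, at most one probe is needed.

### 3.3 Attaining the disjunctive bound with facets

Balas and Kazachkov [3, Proposition 10] attain the bound $c^{\mathsf T}p^*$ with $n$ facets of their relaxation, which need not be facets of $P_D$. We can compute facets of $P_D$ for this purpose by combining Algorithm 1 with the standard algorithmic proof of Carathéodory's theorem [9, Section 6.5]. Some of these facets may be satisfied by $\bar x$.

**Corollary 7.** *Let $g$ be a simple VPC or the inequality $c^{\mathsf T}x\ge c^{\mathsf T}p^*$. With at most $n\binom{q+1}2$ probes, we can write $g$ as a nonnegative combination of at most $n$ facets of $P_D$.*

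*Proof.* We use two variations of Algorithm 1, with $w=0$. First, $\bar z$ may be replaced by any vector with $(\gamma^0)^{\mathsf T}\bar z=-1$. The proof is unchanged, and the output spans an extreme ray of $V$. Second, we may add equations $\gamma^{\mathsf T}z=0$ for a set $Z$ of generators on which $\gamma^0$ is tight. The output is then a vertex of $\hat Q_S\cap Z^\perp$, hence of $Q_S\cap Z^\perp$, and hence of $Q\cap Z^\perp$. The last set is a face of $Q$.

Start with $Z=\{(p^t,1)\}$ for a point $p^t$ on which $g$ is tight. While $g\ne0$, run the algorithm from $g$ to find an extreme ray $f$ of $V$ orthogonal to $Z$. It is tight at $p^t$, so it is not the trivial inequality and must be a facet. Probe all $q$ terms from $g$ in direction $-f$. Since $V$ is pointed, the smallest value $\lambda$ is finite. Replace $g$ by $g-\lambda f\in V$, and add a corresponding blocking generator $z$ to $Z$.

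The vector $g$ stays orthogonal to $Z$, and the rank of $Z$ increases because $f^{\mathsf T}z>0$. Hence $g=0$ after at most $n$ iterations. Each uses at most $\binom q2+q$ probes. ∎

## 4 A matching lower bound

Algorithm 1 uses no constraints of a term other than those tight at the solutions of its linear programs. We now compare it with all methods that have this kind of access.

A *probe algorithm* is a deterministic algorithm that is given $n$, $q$, $c$, and $\bar x$, and learns about the terms only by submitting triples $(t,\gamma,d)$. It is told whether the maximization in (3) is infeasible, unbounded, or finite. In the last case, it receives the value, a blocking generator, and the set of all rows tight there. Other computation is free, and data may be real.

Minimizing $c^{\mathsf T}x$ over $P^t$ is the probe with $\gamma=(c,0)$ and $d=(0,-1)$. So when $c^{\mathsf T}p^*>c^{\mathsf T}\bar x$, Algorithm 1 finds a violated facet from the objective cut with at most $q+\binom q2=\binom{q+1}2$ probes in total.

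### 4.1 The adversary

We use a resisting oracle in the manner of Nemirovski and Yudin [13], enlarging terms in directions orthogonal to everything they have revealed.

We first fix constants. For $1\le j\le m\le n$, choose a $j$-dimensional subspace of $\mathbb R^m$ on which every $j$ coordinates are linearly independent. By compactness, the $j$th smallest absolute coordinate of its unit vectors is bounded away from zero. Rotating these finitely many examples gives a number $0<\tau\le1/\sqrt n$ with the following property.

> $(*)$ For all subspaces $U\subseteq E\subseteq\mathbb R^n$, there is an orthonormal basis of $E$ in which each unit vector of $U$ has fewer than $\dim U$ coordinates of absolute value below $\tau$.

Set
$$R_1=12\sqrt n,\qquad R_{i+1}=\frac{64\sqrt n}{\tau}R_i,\qquad \epsilon=\frac{\tau}{64\sqrt n\,R_q}.$$
Let $\mathcal A$ be a finite set of unit vectors, any $n$ of which are linearly independent and any $n+1$ affinely independent. Take it dense enough that $\|x\|^2\le1+\epsilon^2$ on the simple polytope
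$$G=\{x:a^{\mathsf T}x\le1\text{ for all }a\in\mathcal A\}.$$
If row $a$ is tight at a vertex $p$ of $G$, then $\|a-p\|^2=\|p\|^2-1\le\epsilon^2$.

All terms start out *open*. A probe of an open term is answered as though the term were $G$, and at most two vertices of $G$ are *marked* for that term. If the value is finite, we mark the blocking vertex. If it is unbounded, then $d$ and some $\gamma+\lambda_0d$ are valid for $G$, and we mark a vertex of least slack for each. If it is infeasible, we mark nothing. These answers remain correct for any polytope defined by the rows of $G$ tight at the marked vertices, together with further rows that are slack on all of $G$. Indeed, such a polytope contains $G$ and has the same basis cones at the marked vertices.

The probes are divided into *phases*. Phase $i$ ends when the algorithm probes the last open term not yet probed in that phase. The adversary *closes* this term before answering. Let $W_i$ be the linear span of all vertices marked up to that moment, with $W_0=\{0\}$, and let $U_i=W_i\cap W_{i-1}^\perp$. The marked vertices of the term being closed lie in $W_{i-1}$. Let $\mathcal A_i$ be the set of rows tight at them.

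Choose an orthonormal basis $u_1,\dots,u_n$ consisting of a basis of $W_{i-1}$ and a basis of $W_{i-1}^\perp$ that satisfies $(*)$ for $U_i$. Call the latter vectors *long*. From now on, the closed term is
$$H_i=\{x:a^{\mathsf T}x\le1\text{ for all }a\in\mathcal A_i,\quad |u_j^{\mathsf T}x|\le B_j\text{ for all }j\in[n]\},$$
where $B_j\in[R_i,2R_i]$ if $u_j$ is long and $B_j\in[2,3]$ otherwise. This is consistent with all earlier answers. We choose the $B_j$ generically, so that $H_i$ is simple.

For a unit vector $\nu$, let $h_i(\nu)=\max\{\nu^{\mathsf T}x:x\in H_i\}$, and let $F_i(\nu)$ be the face where this maximum is attained. Write $\delta_i$ for the distance from $\nu$ to $W_i$. Each $a\in\mathcal A_i$ is within $\epsilon$ of $W_{i-1}$, and $\epsilon R_i\le1$. So $H_i$ contains the ball of radius $R_i$ in $W_{i-1}^\perp$. Together with the box constraints, this gives
$$R_i\delta_{i-1}\le h_i(\nu)\le3\sqrt n+2\sqrt n\,R_i\delta_{i-1}.\tag{4}$$
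In particular, $h_1(\nu)\ge R_1$.

The next proposition says that an inequality that survives one more closing supports only a small face.

**Proposition 8.** *Let $\nu$ be a unit vector, let $\theta\ge R_1$, and suppose $h_i(\nu)\le2\theta$ for all $i\le k+1$. Let $I=\{i\le k:h_i(\nu)\ge\theta/2\}$. Then the affine hull of $\bigcup_{i\in I}F_i(\nu)$ has dimension at most $2\dim W_k$.*

*Proof.* Fix $i\in I$. Since $3\sqrt n\le\theta/4$, the upper bound in (4) gives
$$\theta\le8\sqrt n\,R_i\delta_{i-1},\tag{5}$$
and thus $\delta_{i-1}>0$. The lower bound in (4) gives $R_{i+1}\delta_i\le2\theta$. Hence $\delta_i\le\tau\delta_{i-1}/4$.

The projection of $\nu$ onto $W_{i-1}^\perp$ is $\nu'+\nu''$, where $\nu'\in U_i$, $\|\nu''\|=\delta_i$, and $\|\nu'\|\ge\delta_{i-1}-\delta_i>0$. By $(*)$, all but at most $\dim U_i-1$ long vectors satisfy
$$|u_j^{\mathsf T}\nu|\ge\tau(\delta_{i-1}-\delta_i)-\delta_i\ge\tau\delta_{i-1}/2.\tag{6}$$

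Take optimal dual multipliers for $h_i(\nu)$, so that
$$\nu=\sum_{a\in\mathcal A_i}\mu_aa+\sum_j\sigma_ju_j,\qquad \mu\ge0,\qquad \sum_a\mu_a+\sum_j|\sigma_j|B_j=h_i(\nu)\le2\theta.$$
For long $u_j$ and $a\in\mathcal A_i$, we have $|u_j^{\mathsf T}a|\le\epsilon$. Using (5),
$$|u_j^{\mathsf T}\nu-\sigma_j|\le2\epsilon\theta\le\tau\delta_{i-1}/4.$$
Thus $\sigma_j\ne0$ whenever (6) holds, and then $u_j^{\mathsf T}x$ is constant on $F_i(\nu)$ by complementary slackness.

It follows that $F_i(\nu)$ lies in a translate of $W_k+L_i$, where $L_i$ is spanned by at most $\dim U_i-1$ long vectors. Allowing one more dimension for each translation, the affine hull has dimension at most $\dim W_k+\sum_{i\in I}\dim U_i\le2\dim W_k$. ∎

### 4.2 Optimality of the number of probes

**Theorem 9.** *Let $n\ge2q(q+1)$. Consider a probe algorithm that returns a facet of $P_D$ cutting off $\bar x$ whenever $c^{\mathsf T}p^*>c^{\mathsf T}\bar x$.*

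1. *It makes at least $\binom{q+1}2$ probes on some instance whose terms are simple polytopes.*
2. *If $q=2^\kappa$ with $\kappa\ge2$, it makes at least $\binom{q-\kappa}2$ probes on some instance whose terms are the leaves of the complete branching tree on $\kappa$ binary variables.*

*Proof.* For part 1, let $P$ be a cube that contains every possible $H_i$ in its interior, and let $\bar x$ be its optimal vertex for $c=\mathbf 1$. Then $c^{\mathsf T}p^*>c^{\mathsf T}\bar x$ holds however the terms are closed. Phase $i$ takes at least $q-i+1$ probes. Suppose the algorithm stops after fewer than $N=\binom{q+1}2$ probes. It then stops during some phase $k+1\le q$, and some open term has not been probed in this phase.

Two instances are consistent with all answers. In the first, every open term equals $G$. The second differs only in that the unprobed term is closed as $H_{k+1}$. Write the output as $\nu^{\mathsf T}x\le\theta$ with $\|\nu\|=1$.

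Validity for the second instance gives $h_i(\nu)\le\theta$ for all $i\le k+1$, and hence $\theta\ge R_1$. The output is therefore slack on $G$. Its face in the first instance is the convex hull of the faces $F_i(\nu)$ with $i\le k$ and $h_i(\nu)=\theta$. By Proposition 8, this face has dimension at most $2\dim W_k\le4(N-1)<n-1$. It is not a facet, a contradiction.

For part 2, write points as $(x,y)\in\mathbb R^{n'}\times\mathbb R^\kappa$, where $n'=n-\kappa\ge2q^2$, and run the construction in $\mathbb R^{n'}$. The leaf for $y^t\in\{0,1\}^\kappa$ will be $X^t\times\{y^t\}$, where $X^t$ is $G$ or some $H_i$.

The $\kappa+1$ *base leaves*, those with $y^t\in\{0,e_1,\dots,e_\kappa\}$, are closed from the start. All of them have $X^t=H_1=[-R_1,R_1]^{n'}$. Because $\tau\le1/\sqrt{n'}$, this fits the construction if we regard $\mathbf 1$ as the only vector marked in phase 1. The other $q-\kappa-1$ leaves are open at the start of phase 2, and closing all of them takes at least $N'=\binom{q-\kappa}2$ probes.

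We next define $P$. The objective is $-\mathbf 1^{\mathsf T}x$. Its optimum will be $(x^\circ,y^\circ)$, where $y^\circ=\mathbf 1/(\kappa+1)$ and $x^\circ$ is the positive multiple of $\mathbf 1$ at distance $1/(2\kappa^2)$ from $H_1$. Impose $0\le y\le\mathbf 1$ and, for each row $a^{\mathsf T}x\le a_0$ of each $X^t$, the constraint
$$a^{\mathsf T}x\le a_0+M\Big(\sum_{j:\,y^t_j=0}y_j+\sum_{j:\,y^t_j=1}(1-y_j)\Big).$$
All possible $X^t$ lie in a fixed ball and have unit normals and positive right-hand sides. We can therefore fix $M$ in advance so that the rows of each leaf are slack on the other leaves and at $(x^\circ,y^\circ)$.

Since $\mathbf 1\in W_1$, every possible leaf satisfies $\mathbf 1^{\mathsf T}x\le n'R_1<\mathbf 1^{\mathsf T}x^\circ$. Add $n$ independent rows that are tight at $(x^\circ,y^\circ)$ and whose normals have the objective in the interior of their cone. If these normals are close enough to the objective, the rows are slack on every possible leaf. Now $(x^\circ,y^\circ)$ is the unique optimum over $P$, and a probe of a leaf reveals no more than a probe of $X^t$.

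Suppose the algorithm stops after fewer than $N'$ probes, and form two instances as before. Write the output as $\nu^{\mathsf T}x+\phi(y)\le\theta$, with $\phi$ affine and $\phi(y^\circ)=0$. Averaging over the base leaves, and using that the optimum is cut off, gives
$$\max_{x\in H_1}\nu^{\mathsf T}x\le\theta<\nu^{\mathsf T}x^\circ.$$
Thus $\nu\ne0$, and we scale to $\|\nu\|=1$. Then $\theta\ge R_1$ and $\theta-h_1(\nu)\le1/(2\kappa^2)$.

The values of $\phi$ on the base leaves are at most $1/(2\kappa^2)$ and sum to zero, so they are at most $1/(2\kappa)$ in absolute value. Every binary vector is an affine combination of $0,e_1,\dots,e_\kappa$ with coefficients of total absolute value at most $2\kappa$. Hence $|\phi(y^t)|\le1$ for all leaves.

Validity for the second instance now gives $h_i(\nu)\le\theta+1\le2\theta$ for all $i\le k+1$. In the first instance, a leaf touched by the output has $\max_{X^t}\nu^{\mathsf T}x\ge\theta-1\ge\theta/2$, which excludes $G$. By Proposition 8, the face of the output has dimension at most
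$$\kappa+2\dim W_k\le\kappa+2(2N'-1)\le n-2,$$
again a contradiction. ∎

## 5 Conclusion & open problems

With the optimal bases held fixed, facet-defining VPCs may fail to exist, and their existence is hard to decide. Anchoring each term where the cut first meets it gives a facet for every disjunction, with or without degeneracy. When $n\ge2q(q+1)$, the resulting $\binom{q+1}2$ single-term programs are exactly the number that a probe algorithm needs in the worst case. For complete branching trees, that number is $(1-o(1))q^2/2$.

The lower bound covers deterministic algorithms with local access to the terms. It does not apply to methods that read the entire formulation, such as the CGLP. Randomized algorithms, and dimensions small relative to $q^2$, remain open. Under heavy degeneracy, the anchored PRLP can approach the size of the CGLP, and we do not know whether its extra columns can be avoided with a dimension-free number of probes. Finally, Algorithm 1 returns a facet that is no worse than its input but need not be optimal over $Q$. We have not tested it computationally.
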